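# Approximating a Nash Equilibrium without Inverse Adjustment: Optimal Rates for Stationary Differentiable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-player games where the composition of the best response functions is Lipschitz and super monotone, an algorithm of Caruso, Ceparano and Morgan reaches the unique Nash equilibrium by making one player move away from his best response. Against an opponent who stays still, that player diverges. We study the cost of removing this defect among stationary differentiable rules driven by best responses, with arbitrary memory. A rule is called rational if it converges linearly to the best response to a constant opponent. We consider all the games in which their iteration, with parameter $\delta>1$, is a contraction with constant $k$.

Firstly, when the strategy set is an infinite dimensional Hilbert space, we prove that the infimum of the rates of rational rules is exactly $\sqrt k$. It is approached, globally, by affine combinations of finitely many past best responses with operator weights. Then, we turn to finite dimensional spaces, where linearly convergent rational rules exist if and only if the dimension is even. In that case, if the same rate is required against constant opponents and $k\to0$ with $\delta$ fixed, the optimal rate is asymptotic to $|\log(\delta-1)|/(2\log(1/k))$ for $\delta\ne2$, and has order $k^{1/3}$ for $\delta=2$.

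**Keywords:** Nash equilibrium; best response algorithm; super monotone operator; non-convex relaxation; rational learning; lower bound; strong stabilization; nilpotent operator.

## 1 Introduction

The classical best response algorithm converges in a two-player game when the composition $\rho$ of the best response functions is a contraction, as in Li and Başar [8]. Relaxed versions were studied by Morgan [9] for zero-sum games and by Başar [1] for linear best responses.

Caruso, Ceparano and Morgan considered in [3] games on Hilbert spaces where $\rho$ is Lipschitz and *super monotone*, that is, strongly monotone with constant greater than 1. Their *Inverse-Adjusted Best Response Algorithm* is

$$y_n=r_2(x_{n-1}),\qquad x_n=\delta x_{n-1}-(\delta-1)r_1(y_n), \tag{$\mathcal A^\delta$}$$

where $r_1,r_2$ are the best response functions. For suitable $\delta>1$, this iteration is a contraction with some constant $k<1$. In [4] they extended the analysis to all scalar affine relaxations in ratio-bounded games.

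The choice $\delta>1$ has a drawback. If the second player keeps a fixed strategy $y$, then $x_n-r_1(y)=\delta^n(x_0-r_1(y))$. So the first player violates a basic requirement on learning rules, called *rationality* by Bowling and Veloso [2]: one should learn the best response to a stationary opponent.

Toonsi and Shamma [11, 12] connected this requirement with *strong stabilization*, that is, stabilization by a stable controller. Using the parity interlacing property of Youla, Bongiorno and Lu [15], they exhibited mixed equilibria of finite games that their dynamics can stabilize only by being internally unstable. In control theory, optimal performance with a stable controller was studied by Ganesh and Pearson [5] for scalar systems, and bounds for matrix systems were given by Wakaiki, Yamamoto and Özbay [14]. Table 1 collects the closest results on games.

*Table 1: Convergence and rationality*

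| | Games | Rational rule | Conclusion |
|---|---|---|---|
| [8] | $\rho$ contraction | yes | global convergence |
| [3] | $\rho$ super monotone | no | global convergence at rate $k$ |
| [4] | ratio-bounded | not when $\delta>1$ | global convergence, error bounds |
| [11, 12] | finite, mixed strategies | excluded in some games | local stabilization |
| This paper | $\rho$ super monotone | yes | optimal rate $\sqrt k$ in infinite dimension |

We ask whether the convergence theorem of [3] can be obtained with a rational rule, and at what speed. As in [3, 4], the rules are stationary and differentiable. They may be nonlinear and have any Banach space as memory. Stationarity is essential (Remark 4.2). On the class of games where $(\mathcal A^\delta)$ contracts by the factor $k$, the answer depends on the dimension of the first player's strategy set.

- In **infinite dimension**, the optimal rate is exactly $\sqrt k$, for all $\delta$ and $k$. Thus rationality doubles the asymptotic number of steps per digit of accuracy.
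- In **finite even dimension**, globally convergent rational rules exist, but they can be much slower. If the rate must also hold against constant opponents, it has order $1/\log(1/k)$ as $k\to0$ for fixed $\delta\ne2$, and order $k^{1/3}$ for $\delta=2$, uniformly in the dimension.
- In **odd dimension**, no rational rule converges linearly.

The last fact is an instance of the parity obstruction of [15, 11]. We know of no earlier form of the rates in the first two. Treating an algorithm as a feedback system is standard (see, e.g., [7]), and the convergence proof is a small gain argument [16]. The value $\sqrt k$ comes from two further ingredients: an inequality for right-angled hyperbolic triangles, and Herrero's theorem [6] on normal limits of nilpotent operators.

Section 2 defines the rules and translates their convergence into properties of holomorphic functions. Section 3 proves the lower bound and the matching construction in infinite dimension. Section 4 deals with finite dimensional strategy sets.

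## 2 Rational rules

Let $\Gamma=\{2,X,Y,F,G\}$ be a two-player game whose strategy sets are nonzero real Hilbert spaces and whose best responses $r_1\colon Y\to X$ and $r_2\colon X\to Y$ are single-valued. Put $\rho:=r_1\circ r_2$. The Nash equilibria are the pairs $(\bar x,r_2(\bar x))$ with $\rho(\bar x)=\bar x$. We write $X_{\mathbb C}$ for the complexification of $X$, $\mathcal L(\cdot)$ for the bounded operators, and $\mathbb D$ for the open unit disc.

### 2.1 Assumptions

**Definition 2.1** For $\delta>1$ and $k\in\,]0,1[$, $\mathcal K(\delta,k)$ is the set of maps $\rho\colon X\to X$ such that $\delta I-(\delta-1)\rho$ is $k$-Lipschitz. Equivalently, $\rho-cI$ is $\ell$-Lipschitz, where

$$c:=\frac{\delta}{\delta-1},\qquad \ell:=\frac{k}{\delta-1},\qquad\text{so that}\qquad \frac{\ell}{c-1}=k,\quad \frac{\ell}{c}=\frac k\delta .$$

For $1<\gamma<\lambda$, $\mathcal G(\lambda,\gamma)$ is the set of $\lambda$-Lipschitz, $\gamma$-strongly monotone maps.

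**Remark 2.1** The two families describe the same games. Indeed, $\mathcal K(\delta,k)\subseteq\mathcal G(c+\ell,c-\ell)$ and $c-\ell>1$. Conversely, the proof of [3, Theorem 2.1] gives $\mathcal G(\lambda,\gamma)\subseteq\mathcal K(\delta,k)$ for

$$\delta=\frac{\lambda^2-\gamma}{\lambda^2-2\gamma+1},\qquad k=\Big(\frac{\lambda^2-\gamma^2}{\lambda^2-2\gamma+1}\Big)^{1/2}. \tag{1}$$

Every map $\rho$ comes from a game: take $Y=X$, $F(x,y)=-\|x-\rho(y)\|^2$ and $G(x,y)=-\|y-x\|^2$. Our lower bounds use only linear $\rho$. These games are then quadratic and satisfy the smoothness assumptions of [3].

**Definition 2.2** A *rule* on $X$ consists of a real Banach space $Z$ and Fréchet differentiable maps $\Phi\colon Z\times X\to Z$, $\Psi\colon Z\to X$ and $\sigma\colon X\to Z$ such that

$$\Phi(\sigma(b),b)=\sigma(b),\qquad\Psi(\sigma(b))=b\qquad\text{for any }b\in X. \tag{2}$$

From a state $s_0\in Z$ it generates

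$$x_n=\Psi(s_n),\qquad y_{n+1}=r_2(x_n),\qquad s_{n+1}=\Phi(s_n,r_1(y_{n+1}))=\Phi(s_n,\rho(x_n)).$$

Thus $\sigma(b)$ is the state in which the player rests at the best response $b$. The rule may depend on the parameters of the class of games.

**Definition 2.3** Let $\rho$ have a unique fixed point $\bar x$. A rule *has rate $\tau\in\,]0,1[$ on $\rho$* if there is $M$ such that

$$\|s_n-\sigma(\bar x)\|\le M\tau^n\|s_0-\sigma(\bar x)\| \tag{3}$$

for all $n$ and all $s_0$ near $\sigma(\bar x)$. The rule is *rational* if it has some rate on each constant map.

For a class $\mathcal C$, let $\tau^*(\mathcal C)$ be the infimum of the $\tau$ such that one rule has rate $\tau$ on every map in $\mathcal C$ and on every constant map.

Constant maps correspond to opponents who stay still. The algorithm $(\mathcal A^\delta)$ is a rule with rate $k$ on $\mathcal K(\delta,k)$, and it is not rational.

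### 2.2 The transfer function of a rule

**Lemma 2.1.** *Let a rule have rate $\tau$ on $\mu I$, where $\mu>1$. Then there is a holomorphic function $V\colon\{|z|<1/\tau\}\to\mathcal L(X_{\mathbb C})$, real for real $z$, such that:*

*(i) $V(0)=0$ and $V(1)=I/(1-\mu)$;*

*(ii) if the rule has rate $\tau'\ge\tau$ on $\rho\in\mathcal L(X)$, then $I-V(z)(\rho-\mu I)$ is invertible for $|z|<1/\tau'$;*

*(iii) if the rule is rational, then $I+\mu V(z)$ is invertible for $|z|\le1$.*

*Proof.* Let $A$ and $B$ be the partial derivatives of $\Phi$ at $(\sigma(0),0)$, and let $P:=D\Psi(\sigma(0))$. If the rule has rate $\tau'$ on a linear $\rho$, then (3) and the chain rule give $\|(A+B\rho P)^n\|\le M\tau'^n$. Hence the complexification of $I-z(A+B\rho P)$ is invertible for $|z|<1/\tau'$.

Put $A_\mu:=A+\mu BP$ and $V(z):=zP(I-zA_\mu)^{-1}B$. Differentiating (2) gives $(I-A)D\sigma(0)=B$ and $PD\sigma(0)=I$. So $(I-A_\mu)D\sigma(0)=(1-\mu)B$, which proves (i). Next,

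$$I-z(A+B\rho P)=(I-zA_\mu)\big[I-z(I-zA_\mu)^{-1}B(\rho-\mu I)P\big].$$

Since $I-TP$ is invertible if and only if $I-PT$ is, (ii) follows. Taking $\rho=0$ gives (iii). ∎

### 2.3 The Weighted Best Response Algorithm

All our upper bounds are obtained with the following rule. Fix $W_1,\dots,W_m\in\mathcal L(X)$ with $W_1+\dots+W_m=I$.

> **Weighted Best Response Algorithm $(\mathcal W)$**
>
> (Step 0) Choose $b_0,\dots,b_{1-m}\in X$ and put $x_0=\sum_jW_jb_{1-j}$.
>
> (Step $n$) Compute $y_n=r_2(x_{n-1})$, $\ b_n=r_1(y_n)$ and $x_n=\sum_{j=1}^mW_jb_{n+1-j}$.

Its state is $(b_n,\dots,b_{n+1-m})$. Against a constant opponent it plays the exact best response after $m$ steps, so it has every rate on constant maps.

**Lemma 2.2.** *Let $\mathbb X$ be a complex Hilbert space containing $X$ isometrically as a real subspace, and let $R>1$. Let $S\colon\{|z|<R\}\to\mathcal L(\mathbb X)$ be holomorphic, with Taylor coefficients at $0$ that map $X$ into $X$. Assume that every $S(z)$ is invertible and that*

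$$S(0)=I,\qquad S(1)=(1-\delta)I,\qquad\|S(z)-I\|\le\delta/k. \tag{4}$$

*Then, for any $\tau\in\,]1/R,1[$, there are weights and a constant $M$ such that $(\mathcal W)$ satisfies (3) for every $\rho\in\mathcal K(\delta,k)$ and every initial state.*

*Proof.* Put $C_\infty:=(I-S^{-1})/c$. Its Taylor coefficients preserve $X$. Moreover, $C_\infty(0)=0$, $C_\infty(1)=I$, and by the Schwarz lemma

$$\ell\,\|(I-cC_\infty(z))^{-1}C_\infty(z)\|=\frac k\delta\|S(z)-I\|\le\frac{|z|}R.$$

Take a Taylor polynomial $C_m$ of $C_\infty$ and define the weights by

$$C(z):=C_m(z)+z(I-C_m(1))=\sum_{j=1}^mW_jz^j.$$

They sum to $I$. For large $m$, the operator $I-cC(z)$ is invertible on $|z|\le1/\tau$, and there $\ell\|(I-cC)^{-1}C\|\le\theta$ for some $\theta<1$.

Let $\rho\in\mathcal K(\delta,k)$ and $e_n:=x_n-\bar x$. Then $b_{n+1}-\bar x=ce_n+h_n$ with $\|h_n\|\le\ell\|e_n\|$. The formal series $e=\sum_{n\ge0}e_nz^n$ and $h=\sum_{n\ge0}h_nz^n$ satisfy $e=C(ce+h)+\iota$. Here $\iota$ is a polynomial of degree less than $m$ which depends linearly and boundedly on $s_0-\sigma(\bar x)$. Hence

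$$e=(I-cC)^{-1}\iota+(I-cC)^{-1}Ch. \tag{5}$$

Put $|e|_T^2:=\sum_{n\le T}\tau^{-2n}\|e_n\|^2$. The coefficients of (5) up to order $T$ do not change if $h$ is truncated at order $T$. Parseval's identity on $|z|=1/\tau$ therefore gives

$$|e|_T\le M_0\|s_0-\sigma(\bar x)\|+\theta|e|_T,$$

with $M_0$ independent of $T$ and $\rho$. So $\|e_n\|\le M_0(1-\theta)^{-1}\tau^n\|s_0-\sigma(\bar x)\|$. Since $\|b_{n+1}-\bar x\|\le(c+\ell)\|e_n\|$, inequality (3) follows. ∎

## 3 Approximation of the Nash equilibrium in infinite dimension

### 3.1 Two interpolation lemmas

For $\xi,\xi'\in\mathbb D$ put

$$m_\xi(\xi'):=\frac{\xi-\xi'}{1-\bar\xi\xi'},\qquad d(\xi,\xi'):=|m_\xi(\xi')|.$$

The map $m_\xi$ is an involutive automorphism of $\mathbb D$ and preserves $d$. If $\operatorname{Re}(\bar\xi\xi')=0$, then $d(\xi,\xi')^2=(|\xi|^2+|\xi'|^2)/(1+|\xi\xi'|^2)$. This is the hyperbolic Pythagorean identity

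$$\operatorname{artanh}\big(d(\xi,\xi')^2\big)=\operatorname{artanh}(|\xi|^2)+\operatorname{artanh}(|\xi'|^2). \tag{6}$$

In this subsection, $0<u_0<u_1<1$ and $0<\tau<1$.

**Lemma 3.1.** *Let $u\colon\mathbb D\to\mathbb D$ be holomorphic and not an automorphism, with $u(0)=0$ and $u(\tau)=u_1$. If $u(\zeta)=u_0$ at a point where $\operatorname{Re}(\bar\zeta\,m_\zeta(\tau))=0$, then $\tau^2\ge u_1$.*

*Proof.* Put $a:=u_0$ and $b:=d(u_0,u_1)$, so that $\operatorname{artanh}a+\operatorname{artanh}b=\operatorname{artanh}u_1$. Since $\zeta\notin\{0,\tau\}$, the points $p:=\zeta$ and $p':=m_\zeta(\tau)$ are nonzero. They are orthogonal, and $d(p,p')=\tau$.

The function $f:=m_{u_0}\circ u\circ m_\zeta$ satisfies $f(0)=0$, $f(p)=a$ and $f(p')=-b$. It is not an automorphism, so $f(z)/z$ maps $\mathbb D$ into $\mathbb D$. By the Schwarz–Pick lemma, $d(a/p,-b/p')\le\tau$. The points $a/p$ and $-b/p'$ are also orthogonal. Applying (6) to both pairs,

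$$2\operatorname{artanh}(\tau^2)\ge\operatorname{artanh}(|p|^2)+\operatorname{artanh}\frac{a^2}{|p|^2}+\operatorname{artanh}(|p'|^2)+\operatorname{artanh}\frac{b^2}{|p'|^2}.$$

The power series of $\operatorname{artanh}$ has nonnegative coefficients. So the arithmetic–geometric mean inequality gives $\operatorname{artanh}s+\operatorname{artanh}t\ge2\operatorname{artanh}\sqrt{st}$ for $s,t\in[0,1[$. The right-hand side above is therefore at least $2\operatorname{artanh}a+2\operatorname{artanh}b=2\operatorname{artanh}u_1$. ∎

We now pass to a unital complex Banach algebra $\mathfrak A$, with spectrum $\operatorname{sp}$ and spectral radius $\operatorname{spr}$. By Vesentini's theorem [13], $\log\operatorname{spr}U$ is subharmonic whenever $U$ is holomorphic. The usual proof of the Schwarz lemma then shows that, for holomorphic $U\colon\mathbb D\to\mathfrak A$,

$$\operatorname{spr}U<1\ \text{ and }\ U(z_0)=0\quad\Longrightarrow\quad\operatorname{spr}\big(U(z)/m_{z_0}(z)\big)\le1. \tag{7}$$

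**Lemma 3.2.** *Let $U\colon\mathbb D\to\mathfrak A$ be holomorphic, with $\operatorname{spr}U<1$, $U(0)=0$ and $U(\tau)=u_1\mathbf 1$. If $u_0\notin\operatorname{sp}U(z)$ for $|z|\le\tau$, then $\tau^2\ge u_1$.*

*Proof.* Suppose $\tau^2<u_1$. Replace $U(z)$ by $U(tz)$ and $\tau$ by $\tau/t$, with $t<1$ so close to 1 that this inequality persists. By (7), we now have $U(z)=zH(z)$ with $\operatorname{spr}H<1$ and $H(\tau)=q\mathbf 1$, where $q:=u_1/\tau<1$. For $s\in[0,1]$ define

$$H_s:=(1-s)H+sq\mathbf 1,\qquad F_s(z):=u_0\mathbf 1-zH_s(z),$$

and let

$$\Lambda:=\{\zeta\in\mathbb D:\operatorname{Re}(\bar\zeta\,m_\zeta(\tau))\le0\}.$$

The set $\Lambda$ contains $[0,\tau]$. For $\zeta\in\Lambda$ and $p':=m_\zeta(\tau)$,

$$1-\tau^2=1-d(\zeta,p')^2=\frac{(1-|\zeta|^2)(1-|p'|^2)}{|1-\bar\zeta p'|^2}\le1-|\zeta|^2.$$

So $\Lambda$ is a compact subset of $\{|z|\le\tau\}$, and $F_0$ is invertible on $\Lambda$.

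We claim that every $F_s$ is invertible on $\partial\Lambda$. Otherwise $u_0=\zeta g$ for some $\zeta\in\partial\Lambda$ and $g\in\operatorname{sp}H_s(\zeta)$. The spectrum of $H_s$ lies in $\mathbb D$, and $m_q(H_s)$ vanishes at $\tau$. By (7) and the spectral mapping theorem, $d(g,q)\le d(\zeta,\tau)$. Hence there is a holomorphic $\chi\colon\mathbb D\to\mathbb D$ with $\chi(\tau)=q$ and $\chi(\zeta)=g$. Lemma 3.1, applied to $u(z)=z\chi(z)$, gives $\tau^2\ge u_1$, a contradiction. This proves the claim.

By compactness, $\|F_s^{-1}\|\le K$ on $\partial\Lambda$, with $K$ independent of $s$. If $F_s$ is invertible on all of $\Lambda$, the maximum principle gives $\|F_s^{-1}\|\le K$ on $\Lambda$. By the Neumann series, $F_{s'}$ is then invertible on $\Lambda$ whenever $|s'-s|$ is below a positive constant independent of $s$.

Starting from $s=0$, we reach $s=1$ in finitely many steps. But $F_1(z)=(u_0-qz)\mathbf 1$ vanishes at $\tau u_0/u_1\in\Lambda$, a contradiction. ∎

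### 3.2 The lower bound

A game provides real operators $\rho$, whereas Lemma 3.2 needs information on complex spectra. We obtain it in the Calkin algebra, the quotient of $\mathcal L(X_{\mathbb C})$ by the compact operators. The class of $T$ is denoted by $[T]$. The proof uses real perturbations of rank two, as in the theory of the real stability radius [10].

**Lemma 3.3.** *Let $\dim X=\infty$, and let $(\mathcal C,\mathcal O)$ be one of the pairs*

$$\big(\mathcal K(\delta,k),\ \{|w-c|<\ell\}\big),\qquad\big(\mathcal G(\lambda,\gamma),\ \{|w|<\lambda,\ \operatorname{Re}w>\gamma\}\big).$$

*Assume that a rule has rate $\tau$ on every linear map in $\mathcal C$. Let $\mu\in\mathcal O$ be real and let $V$ be given by Lemma 2.1. Then $[I-(w-\mu)V(z)]$ is invertible for all $w\in\mathcal O$ and $|z|<1/\tau$.*

*Proof.* The pairs $(z,w)$ for which this element is invertible form a nonempty open subset of a connected set. If the conclusion fails, there is thus a pair for which $T:=I-(w-\mu)V(z)$ has a non-invertible class that is a limit of invertible ones. Such a class is not left invertible. So $0$ belongs to the essential spectrum of $T^*T$. For any $\epsilon>0$, there is then a two-dimensional complex subspace on which $\|Tv\|\le\epsilon\|v\|$.

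The complex bilinear extension of the inner product of $X$ has a nonzero isotropic vector in this subspace. After scaling, it is $v=p+ip'$ with $p,p'\in X$ orthonormal. Put $v':=(w-\mu)V(z)v=v-Tv$. For small $\epsilon$, define real operators $\Delta_0$ and $\Delta$ by

$$\Delta_0v=(w-\mu)v,\qquad\Delta v'=(w-\mu)v,$$

with $\Delta_0=0$ on $\{p,p'\}^\perp$ and $\Delta=0$ on $\{\operatorname{Re}v',\operatorname{Im}v'\}^\perp$. Then $\|\Delta-\Delta_0\|=O(\epsilon)$.

The operator $\mu I+\Delta_0$ is normal, with spectrum $\{\mu,w,\bar w\}\subset\mathcal O$. So it satisfies the inequalities defining $\mathcal C$ with a margin independent of $\epsilon$. Therefore $\mu I+\Delta\in\mathcal C$ for small $\epsilon$. However, $V(z)\Delta v'=v'\ne0$, contrary to Lemma 2.1(ii). ∎

We shall use the function

$$j(s):=\frac{s}{1+\sqrt{1-s^2}},$$

which maps $\mathbb C\setminus\{s\in\mathbb R:|s|\ge1\}$ conformally onto $\mathbb D$.

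**Theorem 3.1.** *Let $\dim X=\infty$ and consider a rational rule.*

*(i) If it has rate $\tau$ on every linear map in $\mathcal K(\delta,k)$, then $\tau\ge\sqrt k$.*

*(ii) If it has rate $\tau$ on every linear map in $\mathcal G(\lambda,\gamma)$, then $\tau\ge\sqrt{j(k)}>\sqrt{k/2}$, with $k$ as in (1).*

*Proof.* (i) Take $\mu=c$. By Lemma 3.3, $\operatorname{spr}[V(z)]\le1/\ell$. For $0<\ell'<\ell$ put

$$U(z):=-\ell'[V(z/\tau)],\qquad u_0:=\ell'/c,\qquad u_1:=\ell'/(c-1).$$

By Lemma 2.1(i) and (iii), the assumptions of Lemma 3.2 hold. So $\tau^2\ge\ell'/(c-1)$, which tends to $k$ as $\ell'\uparrow\ell$.

(ii) Take $\mu\in\,]\gamma,\lambda[$ and $h>0$ with $\mu^2+h^2<\lambda^2$. The segment $\mu+i[-h,h]$ lies in $\mathcal O$. By Lemma 3.3, the spectrum of $[V(z)]$ avoids the imaginary points of modulus at least $1/h$. The complement of these points is mapped conformally onto $\mathbb D$ by

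$$f(v):=-i\,j(-ihv)=\frac{-hv}{1+\sqrt{1+h^2v^2}}.$$

Lemma 3.2 applies to $U(z):=f([V(z/\tau)])$, with $u_0:=f(-1/\mu)$ and $u_1:=f(1/(1-\mu))$. It gives

$$\tau^2\ge\frac{h}{\mu-1+\sqrt{(\mu-1)^2+h^2}}.$$

As $\mu\downarrow\gamma$ and $h\uparrow\sqrt{\lambda^2-\gamma^2}$, the right-hand side tends to $j(k)$. ∎

**Remark 3.1** Theorem 3.1 allows the rate against constant opponents to be arbitrarily close to 1. Without rationality, (7) applied to the function $U$ of part (i) gives only $\tau\ge k$, and $(\mathcal A^\delta)$ attains this value. So the whole loss from $k$ to $\sqrt k$ is due to rationality.

### 3.3 A matching construction

We use the following theorem of Herrero [6]: *a normal operator on a separable infinite dimensional complex Hilbert space, whose spectrum is connected and contains $0$, is a norm limit of nilpotent operators.*

The construction starts from scalar functions that satisfy (4) but have two zeros. Along a suitable path of such functions, the two zeros exchange places. Taking the whole path at once produces normal operators with connected spectra. Replacing these by nilpotent operators removes the zeros.

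**Theorem 3.2.** *Let $\dim X=\infty$ and $\tau\in\,]\sqrt k,1[$. There are weights and a constant $M$ such that $(\mathcal W)$ satisfies (3) for every $\rho\in\mathcal K(\delta,k)$ and every initial state.*

*Proof.* Put $t:=\sqrt k$ and $a:=k/\delta$. We proceed in three steps.

1. *A family of scalar functions.* For $|\omega|\le1$ let

$$p_\omega:=\frac{t(1-\omega)}{1+k},\qquad u_\omega(z):=z\,\frac{\omega z+p_\omega}{1-p_\omega z}.$$

Then $|p_\omega|\le2t/(1+k)<1$, $u_\omega(0)=0$ and $u_\omega(t)=k$. If $|\omega|=1$, then $\omega z+p_\omega=\omega(z-\bar p_\omega)$, so $|u_\omega(z)|\le|z|$ on $\mathbb D$. By the maximum principle in $\omega$, this bound holds for all $|\omega|\le1$. Moreover,

$$1-\frac{u_\omega(z)}a=\frac{(1-v_1z)(1-v_2z)}{1-p_\omega z}, \tag{8}$$

where $v_1,v_2$ are the roots of

$$v^2-K(1-\omega)v-\frac\omega a=0,\qquad K:=\frac{(1+a)t}{a(1+k)}. \tag{9}$$

2. *Exchanging the roots.* For $\omega=e^{i\theta}$, the discriminant of (9) equals $4\omega\,(1/a-K^2\sin^2(\theta/2))$. Since $a<k$ and $s/(1+s)^2$ increases on $]0,1[$,

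$$aK^2=\frac{k/(1+k)^2}{a/(1+a)^2}>1.$$

Hence (9) has a double root for some $\omega_*$ with $|\omega_*|=1$.

Along $\omega=s\omega_*$, $s\in[0,1]$, label the roots continuously as $v_-(s)$ and $v_+(s)$, with $v_-(0)=0$. Then $v_-(1)=v_+(1)$. For $s\in[-1,1]$ define

$$\omega(s):=(1-|s|)\omega_*,\qquad v(s):=\begin{cases}v_-(1+s)&\text{if }s\le0,\\ v_+(1-s)&\text{if }s\ge0.\end{cases}$$

The function $v$ is continuous and $v(-1)=0$. The roots of (9) for $\omega=\omega(s)$ are $v(s)$ and $v(-s)$.

3. *Removing the zeros.* On the complex space $L^2([-1,1])$, let $T_1,T_2,T_3$ be the operators of multiplication by $v(s)$, $v(-s)$ and $p_{\omega(s)}$. By (8), the function

$$S_0(z):=(I-zT_1)(I-zT_2)(I-zT_3)^{-1}$$

satisfies $S_0(0)=I$, $S_0(t)=(1-\delta)I$ and $\|S_0(z)-I\|\le|z|\,\delta/k$ on $\mathbb D$.

Both $T_1$ and $T_2$ are normal, with spectrum $v([-1,1])$, which is connected and contains $0$. Choose nilpotent operators $N_1,N_2$ close to them, and put

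$$S_1(z):=(I-zN_1)(I-zN_2)(I-zT_3)^{-1},$$

$$S_2(z):=S_1(z)\Big[I+\frac zt\big((1-\delta)S_1(t)^{-1}-I\big)\Big].$$

The operator $S_1(z)$ is invertible for every $z\in\mathbb D$. Also $S_2(0)=I$ and $S_2(t)=(1-\delta)I$. As $N_i\to T_i$, we have $S_1\to S_0$ uniformly on $\mathbb D$. So the bracket tends uniformly to $I$, and $S_2\to S_0$ uniformly.

Fix $R\in\,]1/\tau,1/t[$. For $N_i$ close enough to $T_i$, the function $S(z):=S_2(tz)$ is invertible and satisfies (4) on $|z|<R$.

Finally, $X$ is isometric, as a real space, to an orthogonal sum of copies of $L^2([-1,1])$. Let $S$ act on each copy and apply Lemma 2.2 with $\mathbb X=X$. ∎

Theorems 3.1 and 3.2 and Remark 2.1 give our main result.

**Corollary 3.1.** *If $\dim X=\infty$, then for all $\delta>1$ and $k\in\,]0,1[$,*

$$\tau^*(\mathcal K(\delta,k))=\sqrt k.$$

*Moreover, $\sqrt{k/2}<\tau^*(\mathcal G(\lambda,\gamma))\le\sqrt k$, with $k$ as in (1).*

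When $r_2$ is Lipschitz, as in [3], the strategies $y_n=r_2(x_{n-1})$ of the second player converge at the same rate as $x_n$.

## 4 Approximation of the Nash equilibrium in finite dimension

From now on, $N:=\dim X$ is finite.

### 4.1 Existence of convergent rational rules

**Proposition 4.1.** *Let $\delta>1$ and $k\in\,]0,1[$.*

*(i) If $N$ is odd, no rational rule has a rate on the map $cI\in\mathcal K(\delta,k)$.*

*(ii) If $N$ is even and $q\in\,]0,1[$, there are weights and $\tau<1$ such that $(\mathcal W)$ satisfies (3) from every initial state, both for every $\rho\in\mathcal K(\delta,k)$ and for every $q$-Lipschitz $\rho$.*

*Proof.* (i) This is the parity argument of [15]. By Lemma 2.1, $\det(I+cV(z))$ would be real and nonzero on $[0,1]$. But it equals $1$ at $z=0$ and $(1-\delta)^N<0$ at $z=1$.

(ii) Identify $X$ with $\mathbb X=\mathbb C^{N/2}$. The set $\{s\in\mathbb C:q|s-1|\ge c|s|\}$ is a closed disc containing $0$, with a diameter inside $]1-\delta,1[$. Remove this disc and the negative imaginary half-axis from $\{|s-1|<\delta/k\}$. What remains is a simply connected domain containing $1$ and $1-\delta$.

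Let $\psi$ map $\mathbb D$ conformally onto it, with $\psi(0)=1$ and $\psi(t)=1-\delta$ for some $t\in\,]0,1[$. Lemma 2.2 applies to $S(z):=\psi(tz)I$ with $R=1/t$.

In the proof of that lemma we now also have $q\|C_\infty\|<1$. Hence $q\|C\|<1$ on $|z|\le1/\tau$ for large $m$. For $q$-Lipschitz $\rho$, repeat the estimate of (5) with $(c,\ell)$ replaced by $(0,q)$. ∎

So in even dimension one rule covers both a class of games from [3] and a class of contractive games as in [8].

**Example 4.1** Let $X=\mathbb R^2$ and $\delta=2$. With $w:=1-2z$, put

$$Q(z):=\begin{pmatrix}2w-w^3&w^2-1\\1-w^2&w\end{pmatrix}. \tag{10}$$

Then $\det Q\equiv1$, $Q(0)=I$ and $Q(1)=-I$. The polynomial $C=(I-Q^{-1})/2$ gives the rational rule

$$x_n=\begin{pmatrix}1&-2\\2&-1\end{pmatrix}b_n+\begin{pmatrix}0&2\\-2&6\end{pmatrix}b_{n-1}+\begin{pmatrix}0&0\\0&-4\end{pmatrix}b_{n-2}.$$

Take a game with $\rho(x)=2x-\bar x$. Its equilibrium repels the best response algorithm and every nontrivial convex relaxation of it. For the rule above, (5) reads $e=Q\iota$, so $x_n=\bar x$ for all $n\ge6$.

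### 4.2 Rates of convergence

**Theorem 4.1.** *The following estimates hold uniformly over all finite even dimensions $N$.*

*(i) For fixed $\delta\ne2$, as $k\to0$,*

$$\tau^*(\mathcal K(\delta,k))=(1+o(1))\,\frac{|\log(\delta-1)|}{2\log(1/k)}.$$

*(ii) As $k\to0$,*

$$(1-o(1))\,k^{1/3}\le\tau^*(\mathcal K(2,k))\le(1+o(1))\,(4k)^{1/3}.$$

*(iii) For fixed $k$, as $\delta\to\infty$, every rational rule with rate $\tau$ on $\mathcal K(\delta,k)$ satisfies $1-\tau=O(1/\log\delta)$, whatever its rate on constant maps.*

*Proof.* We begin with the lower bounds. Let a rational rule have rate $\tau$ on $\mathcal K(\delta,k)$, and apply Lemma 2.1 with $\mu=c$. The maps $\theta I$ with $\theta\in[c-\ell,c+\ell]$ belong to the class. So $\ell V(z)$ has no real eigenvalue of modulus at least 1. Put

$$a:=j(k/\delta),\qquad b:=d(a,j(k)),\qquad U(z):=j(-\ell V(z/\tau)),\qquad E(z):=m_a(U(z)).$$

The function $E$ is holomorphic on $\mathbb D$ and its eigenvalues lie in $\mathbb D$. It satisfies $E(0)=aI$ and $E(\tau)=-bI$. By Lemma 2.1, $E(z)$ is invertible for $|z|\le\tau$, and on all of $\mathbb D$ if the rule has rate $\tau$ on constant maps. As $k\to0$,

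$$a\sim\frac{k}{2\delta},\qquad b\sim\frac{(\delta-1)k}{2\delta}. \tag{11}$$

*Lower bound in (i).* The function $-N^{-1}\log|\det E|$ is positive and harmonic on $\mathbb D$. Its values at $0$ and $\tau$ are $\log(1/a)$ and $\log(1/b)$. Harnack's inequality gives

$$\tau\ge\frac{|\log(b/a)|}{\log(1/(ab))},$$

and (11) concludes.

*Lower bound in (ii).* We may assume $\tau\le k^{1/3}$. Let $L:=N^{-1}\log\det E$, for a holomorphic branch of the logarithm, and let $T:=N^{-1}\operatorname{tr}E$. Since $\operatorname{Re}L<0$, the Schwarz–Pick lemma gives $|L'(z)|\le2|\operatorname{Re}L(z)|/(1-|z|^2)$. So $L'(0)$ and $L'(\tau)$ are $O(\log(1/k))$.

Since $E$ is scalar at these two points, $T'(0)=aL'(0)$ and $T'(\tau)=-bL'(\tau)$. By (11), the divided difference of $T$ at the nodes $0,0,\tau,\tau$ is

$$\frac{2(a+b)+\tau\,(T'(0)+T'(\tau))}{\tau^3}=\frac{(1+o(1))\,k}{\tau^3}.$$

As $|T|<1$, Cauchy's formula bounds its modulus by $(1-\tau)^{-2}$. Hence $\tau^3\ge(1-o(1))k$.

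*Proof of (iii).* Factor $\det E$ into Blaschke factors and a zero-free function bounded by 1. We claim that each factor $f$ satisfies

$$-\log|f(\tau)|\ge\frac{\tau(1-\tau)}2\,\big(-\log|f(0)|\big).$$

For the zero-free factor, this follows from Harnack's inequality. A Blaschke factor has its zero at some modulus $s>\tau$, and then

$$-\log|f(\tau)|\ge1-\frac{s+\tau}{1+s\tau}\ge\frac{(1-s)(1-\tau)}2\ge\frac{\tau(1-\tau)}2\log\frac1s.$$

Summing over the factors gives $\tau(1-\tau)\le2\log(1/b)/\log(1/a)$. By (7) applied to $U$, we have $\tau\ge j(k)$. Moreover $a\le k/\delta$, and $b\to j(k)$ as $\delta\to\infty$. This proves (iii).

*Upper bounds.* Let $Q$ now denote the direct sum of $N/2$ copies of (10), acting on $\mathbb X=X_{\mathbb C}$. As $R\to\infty$,

$$\max_{|z|\le R}\|Q(z)\|=(8+o(1))R^3.$$

For $\delta=2$, the function $S=Q$ satisfies (4) with $R=(1-o(1))(4k)^{-1/3}$. Lemma 2.2 completes the proof of (ii).

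For $\delta\ne2$, put $\beta:=\log(\delta-1)$ and $\varepsilon:=\operatorname{sign}\beta$. Fix $\eta\in\,]0,1[$ and let

$$R:=\frac{2(1-\eta)\log(1/k)}{|\beta|},\qquad S(z):=\exp\Big(\frac{\beta(R+\varepsilon)z}{R+\varepsilon z}\Big)\,Q(z).$$

This function has real Taylor coefficients and is invertible on $|z|<R$. It satisfies $S(0)=I$ and $S(1)=(1-\delta)I$.

Since $\operatorname{Re}(\xi/(1+\xi))<1/2$ on $\mathbb D$, the real part of the exponent is at most $|\beta|(R+1)/2$. Thus $\|S(z)\|=O(k^{\eta-1}\log^3(1/k))$, and (4) holds for small $k$. Lemma 2.2 gives $\tau^*\le1/R$. As $\eta$ is arbitrary, the proof of (i) is complete. ∎

**Remark 4.1** Part (iii) shows that in finite dimension no bound on the rate below 1 can depend on $k$ alone. Hence the rate $\sqrt k$ of Corollary 3.1 is not, in general, a limit of finite dimensional optimal rates.

**Remark 4.2** The lower bounds concern rules without a clock. Suppose that every $p$-th step of $(\mathcal A^\delta)$ is replaced by a classical best response step. The player then learns the best response to a constant opponent in finite time. On $\mathcal K(\delta,k)$, each period multiplies the error by at most $k^{p-1}(c+\ell)$, so the rate per step tends to $k$ as $p\to\infty$, in every dimension. Corollary 3.1 and Theorem 4.1 therefore also separate stationary from periodic rational rules.

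Three quantitative questions remain. The construction in Theorem 3.2 gives no explicit bound on the memory $m$ or on the size of the weights. In infinite dimension, $\tau^*(\mathcal G(\lambda,\gamma))$ is determined only within a factor $\sqrt2$. In finite even dimension, we do not know $\tau^*(\mathcal K(\delta,k))$ exactly for fixed $\delta$ and $k$.
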